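# The transfer matrix limiting distribution of a disordered wire from the central limit theorem for independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Endesfelder's result that the eigenvalues of $\ln TT^\dagger$, where $T$ is the transfer matrix of a long wire with white-noise disorder, are jointly Gaussian, with parameters given by averages over the stationary distribution of a unitary matrix. We assume only that this distribution has a continuously differentiable density. The spectral gap assumed in the original derivation is not needed if the inverse operator in the covariance formula is read as a limit of resolvents. A determinant inequality shows that the eigenvalues add, up to an error bounded in mean square, when two samples are joined. The Gaussian law then follows from the classical central limit theorem. If $T$ also has a density, the covariance is nondegenerate, and as a consequence the Lyapunov exponents are distinct and nonzero. Both conditions are verified for coupled wires and for the Mello–Tomsovic model, provided that every channel backscatters into itself and that backscattering connects all channels.

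## I. INTRODUCTION

The conductance of a phase-coherent wire is determined by the singular values of its transfer matrix. For $N$ channels, with time-reversal symmetry and without spin-orbit scattering, the transfer matrices form a group $G\simeq Sp(2N,\mathbb R)$. Each of them has a polar decomposition

$$
T=\begin{pmatrix}u&0\\0&u^*\end{pmatrix}
\begin{pmatrix}\cosh(\Gamma/2)&\sinh(\Gamma/2)\\ \sinh(\Gamma/2)&\cosh(\Gamma/2)\end{pmatrix}
\begin{pmatrix}v&0\\0&v^*\end{pmatrix}. \tag{1}
$$

Here $u,v\in U(N)$, the star denotes complex conjugation, and $\Gamma$ is diagonal with entries $0\le\Gamma_1\le\dots\le\Gamma_N$. We also regard $\Gamma$ as a vector. The eigenvalues of $\ln TT^\dagger$ are $\pm\Gamma_m$.

Endesfelder [1] found that, as the length $L$ of the wire grows, $\bar\Omega=(\Gamma-2\alpha L)/\sqrt L$ acquires the limiting distribution

$$
s_\infty(\bar\Omega)=\frac{\exp(-\bar\Omega^T\mathcal A^{-1}\bar\Omega/4)}{(4\pi)^{N/2}\sqrt{\det\mathcal A}}, \tag{2}
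$$

with

$$
\alpha_m=-\tfrac12(0|\hat B_m|0),\qquad
\mathcal A_{mn}=(0|\hat A_{mn}-\hat B^0_m\hat C^{-1}\hat B^0_n|0). \tag{3}
$$

The operators are those of a Fokker-Planck (FP) equation, defined in Sec. III, and $(0|\cdots|0)$ is an average over the stationary distribution of the unitary variable. Only the symmetric part of $\mathcal A$ enters the generating function of Ref. [1], and $\mathcal A$ will always denote that part. The formula for the Lyapunov exponents $\alpha_m$ is due to Dorokhov [2], and the case $N=1$ to Kree and Schmid [3].

The derivation in Ref. [1] drops terms that are small when the $\Gamma_m$ are widely separated. It assumes that $\hat C$ has a unique stationary density, a spectral gap, and a complete set of eigenfunctions. It then obtains moments of all orders from a resolvent expansion, referring to Ref. [3] for the higher ones.

Rigorous central limit theorems for matrix products go back to Tutubalin and Virtser [4,5] for distributions with a density, and were extended by spectral methods [6,7]. The standard modern route is by martingales, as in Bhattacharya [8] for Markov processes and Benoist and Quint [9] for matrix products. It has four stages. One solves a Poisson equation, applies an ergodic theorem to a quadratic variation, invokes the martingale central limit theorem, and finally compares the singular values with the growth of a fixed set of vectors. A second route, due to Mathieu and Sisto [10], derives the Gaussian law from approximate additivity. Péneau [11] has followed it for general matrix products, where additivity rests on a construction of pivotal times. He also notes that regularity of the stationary measure gives bounds of this kind.

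We show that, in the setting of Ref. [1], the last of the four stages is enough. If the comparison is made with vectors drawn from the stationary distribution, it reduces to the Cauchy–Binet formula, and three applications of it give approximate additivity. The argument of Mathieu and Sisto, which we prove in the form of a short induction, then gives the Gaussian law. No Poisson equation, ergodic theorem, mixing estimate, martingale limit theorem or pivotal time is needed. Nor do we need to know beforehand that the Lyapunov exponents are distinct.

Two further ingredients are borrowed. The Gram–Schmidt factorization is a standard tool for Lyapunov exponents [12–14]. The comparison of a matrix norm with its average over a stationary measure is familiar at the level of first moments [9,15]. The contribution of this paper is to combine these ideas into an elementary proof of Eqs. (2) and (3).

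Section II specifies the models. In Sec. III the approximate Langevin equations of Ref. [1] are obtained as exact equations for different variables. The theorem is stated and proved in Sec. IV, and Sec. V checks its hypotheses for particular models. Appendix A bounds an integral over $U(N)$. Appendix B, which the proof does not use, relates the stationary distribution to the eigenvectors of $TT^\dagger$.

## II. WHITE-NOISE MODELS

Let the transfer matrix obey the Stratonovich equation

$$
\frac{dT}{dL}=\gamma T,\qquad
\gamma=\begin{pmatrix}\gamma^{11}&\gamma^{12}\\ \gamma^{12*}&\gamma^{11*}\end{pmatrix}
=\xi_0+\sum_{a=1}^r\xi_a\frac{dW_a}{dL},\qquad T(0)=1. \tag{4}
$$

The $W_a$ are independent Wiener processes. The $\xi_a$ are constant elements of the Lie algebra $\mathfrak g$ of $G$, so that $\gamma^{11}$ is anti-Hermitian and $\gamma^{12}$ is symmetric.

Every Gaussian white noise with a position-independent correlator has this form. An example is the model of Mello and Tomsovic [16]. There $\xi_0=0$, the noise $\gamma^{11}$ is independent of $\gamma^{12}$, and the entries $\gamma^{12}_{mn}$ with $m\le n$ are independent complex white noises with random phase and strength $1/l^b_{mn}$.

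The Hamiltonian model of Ref. [1] consists of $N$ wires coupled by a real symmetric white-noise potential $V$, whose independent entries have strengths $(1+\delta_{mn})U_{mn}$. Its noise contains a phase that oscillates with the wave number $k_F>0$. Multiplying $T$ from the left by $\mathrm{diag}(e^{ik_FL},e^{-ik_FL})$ removes this phase without changing $\Gamma$. The result is Eq. (4) with

$$
\gamma^{11}=ik_F-\frac{im_0}{\hbar^2k_F}V,\qquad \gamma^{12}=-\frac{im_0}{\hbar^2k_F}V, \tag{5}
$$

where $m_0$ is the mass. Equation (4) thus covers the models for which the limiting distribution is derived in Ref. [1].

We write $T_I$ for the transfer matrix of a segment $I$ of the wire. Its distribution depends only on the length of $I$, and nonoverlapping segments are independent. If $J$ immediately follows $I$, then $T_{I\cup J}=T_JT_I$.

## III. EXACT LANGEVIN AND FOKKER-PLANCK EQUATIONS

For a complex $N\times N$ matrix $Z$, let $T[Z]=T^{11}Z+T^{12}Z^*$ be the upper block of $T\binom{Z}{Z^*}$. Then $(T'T)[Z]=T'[T[Z]]$, and $T[ZR]=T[Z]R$ for real $R$.

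Take $w\in U(N)$ and write $vw=x+iy$ with real $x,y$. Unitarity means that $x^Tx+y^Ty=1$ and $x^Ty=y^Tx$. Equation (1) therefore gives

$$
T[w]=u\,(e^{\Gamma/2}x+ie^{-\Gamma/2}y),\qquad
T[w]^\dagger T[w]=x^Te^{\Gamma}x+y^Te^{-\Gamma}y. \tag{6}
$$

The second matrix is real and positive definite. It equals $R^TR$ for a unique real lower triangular $R$ with positive diagonal. We define a unitary matrix $T\cdot w$ and a vector $X(T,w)$, both smooth in $T$ and $w$, by

$$
T[w]=(T\cdot w)\,R,\qquad X_m(T,w)=2\ln R_{mm}. \tag{7}
$$

This is Gram–Schmidt orthogonalization, starting from the last column. Diagonal entries multiply in a product of triangular matrices, so

$$
(T'T)\cdot w=T'\cdot(T\cdot w),\qquad X(T'T,w)=X(T,w)+X(T',T\cdot w). \tag{8}
$$

Now put $w(L)=T(L)\cdot w(0)$ and $X(L)=X(T(L),w(0))$. The matrix $Z=wR$ obeys $\dot Z=\gamma^{11}Z+\gamma^{12}Z^*$. Since the ordinary chain rule holds for Stratonovich equations,

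$$
w^\dagger\dot w+\dot RR^{-1}=w^\dagger\gamma^{11}w+E,\qquad E=w^\dagger\gamma^{12}w^*=E^T. \tag{9}
$$

Let $P_{mn}=\theta(n-m)E_{mn}-\theta(m-n)E^*_{mn}$, where $\theta$ is the step function with $\theta(0)=1/2$. Then $P$ is anti-Hermitian, and $(E-P)_{mn}=2\theta(m-n)\,\mathrm{Re}\,E_{mn}$ is real and lower triangular. Only the zero matrix has both properties, so Eq. (9) splits into $w^\dagger\dot w=w^\dagger\gamma^{11}w+P$ and $\dot RR^{-1}=E-P$. Hence

$$
\frac{dX_m}{dL}=E_{mm}+E_{mm}^*,\qquad \frac{dw}{dL}=\gamma^{11}w+wP. \tag{10}
$$

These are the simplified Langevin equations of Ref. [1]. They are approximate for $(\Gamma,u)$ but exact for $(X,w)$.

The right-hand sides of Eq. (10) are real-linear in $\gamma$. Substituting $\xi_a$ for $\gamma$ turns them into smooth functions $f_{am}(w)$ and a vector field $D_a$ on $U(N)$. With sums over $a$ running from $1$ to $r$, the diffusion $w$ has the generator $\mathcal L=D_0+\frac12\sum_aD_a^2$, and the Itô equation for $X$ is

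$$
dX_m=b_m(w)\,dL+\sum_af_{am}(w)\,dW_a,\qquad b_m=f_{0m}+\tfrac12\sum_aD_af_{am}. \tag{11}
$$

All coefficients are bounded because $U(N)$ is compact. The FP equation, for densities with respect to $dX$ and the normalized invariant measure $d\mu(w)$, is

$$
\partial_Lp=\Big(\sum_{m,n}\partial_{X_m}\partial_{X_n}\hat A_{mn}+\sum_m\partial_{X_m}\hat B_m+\hat C\Big)p. \tag{12}
$$

Here $\hat A_{mn}=\frac12\sum_af_{am}f_{an}$, and for smooth test functions $\phi$,

$$
\int\phi\,\hat B_mp\,d\mu=-\int p\,\Big(b_m+\sum_af_{am}D_a\Big)\phi\,d\mu,\qquad
\int\phi\,\hat Cp\,d\mu=\int p\,\mathcal L\phi\,d\mu. \tag{13}
$$

These are the operators of Ref. [1], since they belong to the same Langevin equations and the same measure. The semigroup $e^{s\hat C}$ propagates densities of $w$ and does not increase the $L^1(\mu)$ norm. The resolvent $(z-\hat C)^{-1}=\int_0^\infty e^{-zs}e^{s\hat C}ds$ therefore exists for all $z>0$.

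## IV. THE LIMITING DISTRIBUTION

We keep only one of the assumptions of Ref. [1].

**(H)** The diffusion $w(L)$ has a stationary distribution $q\,d\mu$ with a continuously differentiable density $q$.

This is the function $q_{\rm stat}$ of Ref. [1], which solves $\hat Cq=0$. We write $(0|\hat O|0)=\int\hat Oq\,d\mu$ and define

$$
2\alpha_m=\int b_m\,q\,d\mu=-(0|\hat B_m|0),\qquad \hat B^0_m=\hat B_m+2\alpha_m .
$$

A leftmost factor $\hat B_m$ is evaluated by taking $\phi=1$ in Eq. (13), so it can act on any integrable function.

**Theorem.** *Let $T(L)$ obey Eq. (4), and assume (H).*

*(a) For every $c\in\mathbb R^N$ the limit*

$$
c^T\mathcal Ac=\lim_{z\downarrow0}\sum_{m,n}c_mc_n\,(0|\hat A_{mn}+\hat B^0_m(z-\hat C)^{-1}\hat B^0_n|0) \tag{14}
$$

*exists. As $L\to\infty$, both $(\Gamma(L)-2\alpha L)/\sqrt L$ and, for $w(0)$ distributed according to $q$, $(X(L)-2\alpha L)/\sqrt L$ converge in distribution to the centered Gaussian law with covariance $2\mathcal A$. This law has the density (2) whenever $\mathcal A$ is invertible.*

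*(b) If in addition $T(\Lambda)$ has a density on $G$ for some $\Lambda>0$, then $\mathcal A$ is positive definite and $0<\alpha_1<\dots<\alpha_N$.*

Under the spectral assumptions of Ref. [1], the resolvent is regular at $z=0$ on functions of zero integral. Since $\hat B^0_nq$ is such a function, one may then put $z=0$, and Eq. (14) becomes Eq. (3). Part (a) therefore contains the result of Ref. [1]. The invertibility of $\mathcal A$ is taken for granted there.

In the proof, $w(0)$ has the density $q$ and is independent of the disorder. Averages are denoted by $\langle\cdots\rangle$, and $\|Y\|=\langle|Y|^2\rangle^{1/2}$.

### A. Comparison of $\Gamma$ and $X$

We claim that there is a constant $K$, depending only on $N$ and $\max q$, such that

$$
\|\Gamma(T)-X(T,w)\|\le K \tag{15}
$$

whenever $w$ has the density $q$ and is independent of $T$. By conditioning, it suffices to treat a fixed $T$.

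Let $S_k$ denote the sum of the last $k$ components of a vector. Let $F$ consist of the last $k$ columns of the $2N\times N$ matrix $\binom xy$, and let $d=\mathrm{diag}(e^\Gamma,e^{-\Gamma})$. By Eq. (6), the lower right $k\times k$ block of $R^TR$ is $F^TdF$. Since $R$ is lower triangular, this block has determinant $e^{S_k(X)}$. The Cauchy–Binet formula gives

$$
e^{S_k(X)}=\sum_{\mathcal I}(\det F_{\mathcal I})^2\prod_{i\in\mathcal I}d_i, \tag{16}
$$

where $\mathcal I$ runs over the sets of $k$ rows.

The weights $(\det F_{\mathcal I})^2$ add up to $\det F^TF=1$. The largest of the products is $e^{S_k(\Gamma)}$. It occurs with the weight $\Delta_k(vw)^2$, where $\Delta_k(M)$ is the lower right $k\times k$ minor of $\mathrm{Re}\,M$. Hence

$$
0\le S_k(\Gamma)-S_k(X)\le-2\ln|\Delta_k(vw)|. \tag{17}
$$

By invariance of $\mu$, the mean square of the right-hand side is at most $4\max q\int\ln^2|\Delta_k|\,d\mu$. This number does not depend on $T$. It is finite because the integrand has only logarithmic singularities (Appendix A). Each component of a vector is a difference $S_k-S_{k-1}$, so Eq. (15) follows.

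Equation (11) and stationarity show that $\langle X(L)\rangle=2\alpha L$, and that $\|X(L)\|$ is bounded on bounded intervals of $L$. By Eq. (15), $\|\Gamma(L)\|$ is also bounded on such intervals, and

$$
|\langle\Gamma(L)\rangle-2\alpha L|\le K. \tag{18}
$$

### B. Joining two samples

Let the segment $J$ immediately follow $I$, and let $w$ have the density $q$ and be independent of the disorder. The matrix $w'=T_I\cdot w$ again has the density $q$, and it is independent of $T_J$. Thus Eq. (15) applies to each of the three terms of the identity $X(T_{I\cup J},w)=X(T_I,w)+X(T_J,w')$. We obtain

$$
\|\Gamma(T_{I\cup J})-\Gamma(T_I)-\Gamma(T_J)\|\le3K, \tag{19}
$$

whatever the lengths of the segments. The auxiliary matrix $w$ has dropped out. The error in Eq. (19) depends only on the disorder in $I\cup J$, so errors from nonoverlapping pairs are independent.

### C. The Gaussian law

Fix a unit vector $c$ and put $Y(I)=c^T(\Gamma(T_I)-\langle\Gamma(T_I)\rangle)$. Subtracting the mean does not increase the norm, so Eq. (19) holds for $Y$ as well. If $I$ is cut into $n$ consecutive pieces $I_1,\dots,I_n$ of arbitrary lengths, then

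$$
\Big\|Y(I)-\sum_{j=1}^nY(I_j)\Big\|\le12K\sqrt{n-1}. \tag{20}
$$

This is trivial for $n=1$. For $n\ge2$, join $I_1$ to $I_2$, $I_3$ to $I_4$, and so on. This produces at most $n-1$ independent errors of mean zero, whose sum has norm at most $3K\sqrt{n-1}$. There remain $n'=\lceil n/2\rceil$ pieces, and $n'-1\le(n-1)/2$. Since $3+12/\sqrt2<12$, Eq. (20) follows by induction.

Write $Y(L)=Y([0,L])$ and $\sigma_L=\|Y(L)\|/\sqrt L$. Fix $\Lambda>0$, and cut $[0,L]$ into $n=\lfloor L/\Lambda\rfloor$ pieces of length $\Lambda$ and one shorter piece. The contribution of the last piece has bounded norm, so

$$
\limsup_{L\to\infty}\Big\|\frac{Y(L)}{\sqrt L}-\frac1{\sqrt L}\sum_{j=1}^nY(I_j)\Big\|\le\frac{12K}{\sqrt\Lambda}. \tag{21}
$$

The $Y(I_j)$ are independent and identically distributed. The norm of their normalized sum tends to $\sigma_\Lambda$, and by the classical central limit theorem its distribution tends to the Gaussian with variance $\sigma_\Lambda^2$. Therefore, for real $t$,

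$$
\limsup_{L\to\infty}|\sigma_L-\sigma_\Lambda|\le\frac{12K}{\sqrt\Lambda},\qquad
\limsup_{L\to\infty}\Big|\big\langle e^{itY(L)/\sqrt L}\big\rangle-e^{-t^2\sigma_\Lambda^2/2}\Big|\le\frac{12K|t|}{\sqrt\Lambda}. \tag{22}
$$

Now let $\Lambda\to\infty$. The first inequality shows that $\sigma_L$ has a finite limit $\sigma$. The second then shows that $\langle e^{itY(L)/\sqrt L}\rangle\to e^{-t^2\sigma^2/2}$.

### D. The covariance

It remains to compute $\sigma$. Put $\Omega(L)=c^T(X(L)-2\alpha L)$. Equation (15) gives $\|\Omega(L)-Y(L)\|\le K$, so $\langle\Omega(L)^2\rangle/L\to\sigma^2$.

Let $\hat A$, $\hat B$, $f_a$ and $\beta$ be the contractions with $c$ of $\hat A_{mn}$, $\hat B_m^0$, $f_{am}$ and $b_m-2\alpha_m$. Then $d\Omega=\beta\,dL+\sum_af_a\,dW_a$, and Itô's formula gives

$$
\frac12\frac{d}{dL}\langle\Omega(L)^2\rangle=(0|\hat A|0)+\langle\Omega(L)\,\beta(w(L))\rangle. \tag{23}
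$$

The function $\phi_s=e^{s\mathcal L}\beta$ is smooth and solves the backward equation $\partial_s\phi_s=\mathcal L\phi_s$, as for any diffusion with smooth vector fields on a compact manifold [17]. Hence the process $\Omega(t)\,\phi_{L-t}(w(t))$ has the drift $(\beta+\sum_af_aD_a)\phi_{L-t}$. We integrate over $0\le t\le L$, average, and use Eq. (13):

$$
\langle\Omega(L)\,\beta(w(L))\rangle=-\int_0^Lds\int\phi_s\,\hat Bq\,d\mu
=\int_0^Lds\,(0|\hat Be^{s\hat C}\hat B|0). \tag{24}
$$

The last integrand is bounded by $\max|\beta|\int|\hat Bq|\,d\mu$. We may therefore take the Laplace transform of Eq. (23) and find, for $z>0$,

$$
\frac{z^2}2\int_0^\infty e^{-zL}\langle\Omega(L)^2\rangle\,dL=(0|\hat A+\hat B(z-\hat C)^{-1}\hat B|0). \tag{25}
$$

Since $\langle\Omega(L)^2\rangle=\sigma^2L+o(L)$, the left-hand side tends to $\sigma^2/2$ as $z\downarrow0$. Thus the limit (14) exists and $\sigma^2=2c^T\mathcal Ac$. Being a limit of quadratic forms, it defines a symmetric matrix $\mathcal A$.

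Every $\tau\in\mathbb R^N$ has the form $tc$. By Sec. IV C and Eq. (18), the characteristic function of $(\Gamma(L)-2\alpha L)/\sqrt L$ tends to $\exp(-\tau^T\mathcal A\tau)$. By Eq. (15), the same holds with $X$ in place of $\Gamma$. This proves part (a).

### E. Nondegeneracy

Suppose that $T(\Lambda)$ has a density. For fixed $w(0)$, the map $T\mapsto(X,w)$ has a surjective differential. Indeed, in Eq. (10) the choice $\gamma^{12}=wEw^T$ with real diagonal $E$ moves $X$ arbitrarily at fixed $w$, while $\gamma^{11}$ moves $w$ arbitrarily at fixed $X$. Given $w(0)$, the pair $(X(\Lambda),w(\Lambda))$ therefore has a density. In particular, $c^TX(\Lambda)$ is not determined by $w(0)$ and $w(\Lambda)$, so

$$
\delta=\big\langle\mathrm{var}\big(c^TX(\Lambda)\,\big|\,w(0),w(\Lambda)\big)\big\rangle>0 .
$$

We now use a standard device for additive functionals of Markov chains, and condition on $w(0),w(\Lambda),\dots,w(n\Lambda)$. By Eq. (8), the joint law of these matrices and the $n$ increments of $X$ is a product of one-step kernels. The increments are thus conditionally independent, and the law of each depends only on the two adjacent values of $w$. A variance is at least the mean conditional variance, so $\langle\Omega(n\Lambda)^2\rangle\ge n\delta$. Hence $2c^T\mathcal Ac\ge\delta/\Lambda>0$.

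If $\alpha_{m+1}=\alpha_m$, the nonnegative variable $(\Gamma_{m+1}-\Gamma_m)/\sqrt L$ would converge to a centered Gaussian of positive variance, which is impossible. The same argument applied to $\Gamma_1\ge0$ excludes $\alpha_1=0$. This proves part (b). ∎

### F. Moments, initial conditions, and the conductance

Three further statements follow under (H).

First, all moments converge. For $p\ge2$, Appendix A gives Eq. (15) in the $L^p$ norm, with a constant depending on $p$. For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_{j\le n}\eta_j\|_p\le C_p\sqrt n\max_j\|\eta_j\|_p$. The proof of Eq. (20) therefore works in $L^p$, and cutting the wire into unit lengths shows that $\|Y(L)\|_p=O(\sqrt L)$. All powers of $Y(L)/\sqrt L$ are thus uniformly integrable for $L\ge1$.

Second, the limit does not depend on the initial transfer matrix $T_0$. Both $T_0$ and $T_0^{-1}$ have operator norm $e^{\Gamma_N(T_0)/2}$, so $|\Gamma_m(TT_0)-\Gamma_m(T)|\le\Gamma_N(T_0)$.

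Third, the conductance $g=\sum_m\cosh^{-2}(\Gamma_m/2)$ lies between $e^{-\Gamma_1}$ and $4Ne^{-\Gamma_1}$. Hence $(\ln g+2\alpha_1L)/\sqrt L$ is asymptotically Gaussian, and $\mathrm{var}(\ln g)/L\to2\mathcal A_{11}$.

## V. COUPLED WIRES AND EQUIVALENT CHANNELS AS SPECIAL CASES

The hypotheses can be checked with Hörmander's theorem [18]. It concerns an operator that is a sum of squares of smooth vector fields, plus a further smooth vector field and a smooth function. If these fields and their iterated commutators span the tangent space at every point, every distribution annihilated by the operator is smooth.

Let $\mathfrak h$ be the smallest Lie algebra that contains $\xi_1,\dots,\xi_r$ and is stable under commutation with $\xi_0$, and suppose that $\mathfrak h=\mathfrak g$. A stationary distribution of $w$ exists because $U(N)$ is compact. Since $G$ acts transitively on $U(N)$, Hörmander's theorem applies to $\hat C$, which proves (H). It also applies to the FP equation of $T$ on $(0,\infty)\times G$, so $T(\Lambda)$ has a density.

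For the two models of Sec. II, call $m$ and $n$ *linked* if $U_{mn}>0$ or $1/l^b_{mn}>0$, respectively. Assume that each channel is linked to itself and that the links connect all channels. To see that $\mathfrak h=\mathfrak g$, regard $\dot\psi=\gamma^{11}\psi+\gamma^{12}\psi^*$ as a Hamiltonian system for $\psi_n=x_n+iy_n$. This identifies $\mathfrak g$ with the real quadratic forms under the Poisson bracket.

For the coupled wires, the noise supplies $x_mx_n$ for each link, and $\xi_0\propto\sum_n(x_n^2+y_n^2)$. Two brackets with $\xi_0$ lead from $x_n^2$ to $x_ny_n$ and $x_n^2-y_n^2$. For the Mello–Tomsovic model, the noise supplies the real and imaginary parts of $\psi_m\psi_n$ for each link. For $m=n$ their bracket is proportional to $x_n^2+y_n^2$. In both cases $\mathfrak h$ contains $x_n^2$, $x_ny_n$ and $y_n^2$.

For a link with $m\ne n$, the bracket of $y_n^2$ with $x_mx_n$, or with $x_mx_n-y_my_n$, is a nonzero multiple of $x_my_n$. Further brackets with the one-channel forms give all four products that couple $m$ to $n$. Finally, the bracket of $x_my_n$ with $x_nx_j$ is $\pm x_mx_j$ for distinct $m,n,j$, which extends this to all pairs. Thus $\mathfrak h=\mathfrak g$, and both parts of the theorem hold for these models at any disorder strength.

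The Equivalent Channel Model [16] is the case $1/l^b_{mn}=\eta(1+\delta_{mn})$, with $\eta=1/[l^b(N+1)]$. For every fixed $w$, the matrix $E$ then has the same correlator as $\gamma^{12}$. Under $\dot w=wP$, the entry $E_{mm}$ changes at the rate $2\sum_jE_{jm}P_{jm}^*$. Equation (11) therefore gives

$$
\hat A_{mn}=2\eta\,\delta_{mn},\qquad b_m=2\eta\sum_j\theta(m-j)(1+\delta_{jm})=2\eta m .
$$

Because $b_m$ is constant, $\int\hat B_m^0p\,d\mu=0$ for every $p$, and the resolvent term in Eq. (14) vanishes. The $\Gamma_m$ are asymptotically independent, with means $2mL/[l^b(N+1)]$ and variance $4L/[l^b(N+1)]$ to leading order. These are the values that Ref. [1] obtains from the Dorokhov–Mello–Pereyra–Kumar equation.

## VI. CONCLUSION

Given a stationary density as in (H), the Gaussian limit rests on two facts. The Gram–Schmidt exponents $X$ are exactly additive, and they differ from $\Gamma$ by an error bounded in mean square. The rate at which the unitary matrix relaxes plays no role, and the FP operators are needed only to evaluate the first two moments.

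The argument uses the density of the stationary distribution, so it does not replace the general theorems [6,7,9,11], which allow singular distributions. It also concerns only the limit. We have not estimated the finite-length corrections to the second and higher moments.

## APPENDIX A: INTEGRABILITY OF THE LOGARITHM OF A MINOR

We show that $\int\big|\ln|\Delta_k|\big|^p\,d\mu<\infty$ for every $p\ge1$. The function $\Delta_k$ is real analytic on the connected manifold $U(N)$, with $|\Delta_k|\le1$ and $\Delta_k(1)=1$. It therefore does not vanish identically near any point.

By the Weierstrass preparation theorem, in suitable local coordinates $\Delta_k$ is a nonvanishing function times a monic polynomial in one coordinate $t$. The complex roots $t_j$ depend on the other coordinates and stay bounded. Locally, then,

$$
0\le-\ln|\Delta_k|\le\mathrm{const}+\sum_j\big|\ln|t-\mathrm{Re}\,t_j|\big| .
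$$

Every power of the right-hand side is integrable in $t$, uniformly in the other coordinates. Finitely many such neighborhoods cover $U(N)$.

## APPENDIX B: THE DISTRIBUTION OF THE EIGENVECTORS

The eigenvectors of $TT^\dagger$ are built from the columns of $u$. When the $\Gamma_m$ are positive and distinct, Eq. (1) fixes these columns up to signs. Assume (H) and $0<\alpha_1<\dots<\alpha_N$, as is guaranteed in case (b). We show that, up to these signs, the distribution of $u(L)$ tends to $q\,d\mu$.

Equations (6) and (7) give $\mathrm{Re}\,(u^\dagger w(L))\,R=e^{\Gamma/2}x$. Taking lower right minors, we find

$$
\Delta_k(u^\dagger w(L))^2\,e^{S_k(X)}=\Delta_k(vw(0))^2\,e^{S_k(\Gamma)} .
$$

Put $h_k=\Gamma_{N-k+1}-\Gamma_{N-k}$, with $\Gamma_0=-\Gamma_1$. Every product in Eq. (16) other than the leading one is at most $e^{S_k(\Gamma)-h_k}$. Hence

$$
1\le\Delta_k(u^\dagger w(L))^{-2}\le1+e^{-h_k}\,\Delta_k(vw(0))^{-2}.
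$$

By part (a), $h_k\to\infty$ in probability. By Sec. IV A, $\ln|\Delta_k(vw(0))|$ is bounded in mean square. Thus $|\Delta_k(u^\dagger w(L))|\to1$ in probability.

If a unitary matrix $M$ has $|\Delta_k(M)|=1$, the corresponding block of $\mathrm{Re}\,M$ is a contraction with determinant $\pm1$, and hence orthogonal. The last $k$ columns of $M$ are then real and vanish outside this block. If this holds for all $k$, then $M$ is diagonal with entries $\pm1$. By compactness, the distance of $u^\dagger w(L)$ from the set of such matrices tends to zero in probability. Since $w(L)$ has the density $q$, the assertion follows.
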